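# AutoML with Estimated Runtimes: Limits of Multi-device, Multi-tenant Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An AutoML provider chooses what to train partly by how long training will take. For $N$ users and $M$ devices, Yu et al. (2018) proved the regret bound $O((\mathbf{MIU}+M)\frac{N^2}{M}\bar c)$, where $\mathbf{MIU}$ measures uncertainty about performance and $\bar c$ is the average runtime of the users' best models. They assume exact runtimes, on the grounds that runtimes are easy to estimate. We determine what removing this assumption costs.

Suppose the logarithmic error of the estimates is an unknown affine function of $r$ features, with coefficients of size at most $B$. Then every scheduler, even one that may kill runs, has regret $\Omega(G\frac{N^2}{M}\bar c)$ on an instance with $\mathbf{MIU}\le2$, where
$$G=\min_{0\le s<1}e^{B(1-s)}(1-s^2)^{-r/2}.$$
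Conversely, their bound can be restored with $\mathbf{MIU}+r^3G$ in place of $\mathbf{MIU}$, up to an explicit number of devices that is at least $N$. Beyond that number, our lower bound decreases more slowly than $1/M$. For fixed $r$, the price $G$ has order $B^{r/2}$. Up to one logarithm, the same price is necessary and sufficient for errors with a Lipschitz gradient and for the usual kernel models of log runtime.

## 1 Introduction

A cloud service that selects models for many customers handles training jobs whose lengths differ by orders of magnitude. A customer whose best model is quick to train should not have to wait for slow and useless ones. The MM-GP-EI algorithm of Yu et al. (2018) guarantees this: runtimes enter its regret bound only through the average runtime $\bar c$ of the *optimal* models.

The algorithm needs to know every runtime in advance. Remark 1 of that paper proposes to substitute estimates. In practice, log runtimes are also learned by regression as jobs finish (Snoek et al., 2012). If a law with $r+1$ parameters corrects the estimates, then $r+1$ suitable finished runs determine it, and one might expect to pay about $r+1$ extra evaluations. *Can the guarantee be extended to estimated runtimes this cheaply? If not, what is the price?*

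It cannot. The obstacle is getting any run to finish in a time comparable to $\bar c$. We show that the price is the **timeout complexity**
$$G=G(r,B):=\min_{0\le s<1}\ e^{B(1-s)}\,(1-s^2)^{-r/2},\tag{1}$$
where $B$ bounds the coefficients of the law. It is of order $(eB/r)^{r/2}$ when there are few features and $e^B$ when there are many.

Our lower bound holds for all randomized, preemptive schedulers. Our upper bound matches it within a factor $O(r^3)$, for all candidate sets and all estimates, up to a critical number of devices. We also show that smoothness stops helping after two derivatives. In fixed dimension, an exactly affine error is as costly, up to a logarithm, as an arbitrary error with a Lipschitz gradient.

## 2 Related Work

**Multi-tenant and parallel model selection.** Li et al. (2018) introduced the multi-tenant problem. Yu et al. (2018) added multiple devices and the regret used here. Kandasamy et al. (2018) analyze parallel Thompson sampling with random evaluation times that do not depend on the chosen point. Recent bounds such as those of Takeno and Iwazaki (2026) measure progress in evaluations.

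**Unknown costs.** Snoek et al. (2012) model log runtime by a Gaussian process. Astudillo et al. (2021) study a budgeted problem with this model. Their negative result concerns two particular acquisition functions and uses known costs. Closest to our setting, Hutter et al. (2013) fit a runtime model to runs that may be killed. They choose timeouts heuristically and leave their active selection to future work. We know of no earlier matching bounds for killed runs under a parametric or kernel model of runtime.

**Timeouts and algorithm configuration.** Searching with growing timeouts goes back to Levin (1973) and Luby et al. (1993). The guarantees of Kleinberg et al. (2017) and Weisz et al. (2018) scale with the number of configurations, or with the inverse mass of good configurations under a given distribution. We construct a distribution whose guarantee depends only on $r$ and $B$.

**Tools.** The change of variables in Lemma 1 is that of Minty (1962). The same idea underlies the square-root exponent in polytope approximation (Dudley, 1974; Bronshteyn and Ivanov, 1975). Lemma 5 is a positive-definiteness argument in the style of Delsarte et al. (1977); Cohn and de Courcy-Ireland (2018) use such arguments for Gaussian energy. Hiding all information in a small cap is familiar from nonlinear bandits (Dong et al., 2021). Lemma 8 uses barycentric spanners (Awerbuch and Kleinberg, 2008). Lemma 7 adapts the analysis of Yu et al.

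## 3 Mathematical Problem Statement

### 3.1 Time sensitive hierarchical bandits with estimated runtimes

There are $N$ users and $M$ devices, and we write $m=M/N$. User $i$ has a finite candidate set $\mathcal L_i$. These sets may overlap, and their union is $\mathcal L$. Model $x$ has a performance $z(x)$ and a runtime $c(x)>0$. The provider has a Gaussian prior for $z$ with positive definite covariance matrix $K$.

As in Yu et al., the performance of the model with largest prior mean in each $\mathcal L_i$ is observed at time $0$. Let $\mathcal L_i^\circ$ be the set of models in $\mathcal L_i$ that are not observed at time $0$.

**Runtime estimates.** Each model has a known estimate $\hat c(x)>0$ and a known feature vector $\phi(x)$ in the Euclidean unit ball $\mathbb B\subset\mathbb R^r$. Each user has an unknown error function $f_i$ from a known class $\mathcal F$, and
$$c(x)=\hat c(x)\,e^{f_i(\phi(x))}\qquad(x\in\mathcal L_i^\circ).$$
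We consider three classes.

- $\mathcal F_{\rm aff}(B)$ consists of the functions $\theta_0+\langle\theta,\cdot\rangle$ with $|\theta_0|\le B$ and $\|\theta\|\le B$. When the features are logarithms of hyperparameters, the estimate is wrong by a power law.
- $\mathcal F_{\rm sm}(B)$ consists of the functions on $\mathbb B$ with $|f|\le2B$ and a $B$-Lipschitz gradient. It contains $\mathcal F_{\rm aff}(B)$.
- $\mathcal F_\kappa(B)$ is the ball of radius $B$ in the reproducing kernel Hilbert space of $\kappa(p-p')$. Here $\kappa$ is a squared exponential kernel or a Matérn kernel with $\nu>2$, and $\kappa(0)=1$.

**Schedulers.** A scheduler may randomize, and may start, pause, resume and kill runs. It serves each run at a rate in $[0,1]$, with total rate at most $M$. A run of $x$ finishes when it has received service $c(x)$, and then reveals $z(x)$ and $c(x)$. An unfinished run reveals only that it has not finished. Separate runs do not pool their service. The scheduler's own computation is not charged.

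### 3.2 Regret definition

Let $x_i^*$ maximize $z$ on $\mathcal L_i$, and let $x_i^*(t)$ be the best model of $\mathcal L_i$ observed by time $t$. We keep the definitions of Yu et al.:
$$\mathbf{Regret}_T=\sum_{i=1}^N\int_0^T\big(z(x_i^*)-z(x_i^*(t))\big)\,dt,\qquad \bar c=\frac1N\sum_{i=1}^Nc(x_i^*).$$
Expectations in the theorems are over the scheduler's randomness.

**Discussion: Why Allow Runs to Be Killed?** Yu et al. let every run finish. Allowing interruptions makes our lower bounds stronger. It is also necessary for a bound polynomial in $B$: without it, the price is exponential in $B$ even for $r=1$ (Remark 1 in Section C).

## 4 Algorithm

Half of the capacity goes to learning runtimes and the other half to MM-GP-EI. A *lane* serves one run at a time at a fixed rate.

### 4.1 Probing Runtimes

Each user has a *prober* with $\lceil m\rceil$ lanes of rate $m/(2\lceil m\rceil)$. A *probe* is a run that is killed if it is unfinished when its service reaches a given timeout.

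Call $f\in\mathcal F$ *consistent* if it agrees with this user's finished probes. The *width* of $x$ is the supremum of $|f(\phi(x))-g(\phi(x))|$ over consistent $f,g$. A model is *certified* when its width is at most $4$. At its first certification we fix an estimate $\tilde c(x)$ from any consistent function, so that
$$e^{-4}\le\tilde c(x)/c(x)\le e^4.\tag{2}$$

For the affine class, probes are drawn using the next lemma. Let $\rho$ be the minimizer in (1), and put $u=B(1-\rho)$ and $J=u+1$.

**Lemma 1.** *Let $U$ be a nonempty finite set of models with arbitrary estimates and features. There is a probability distribution $\pi$ on $U\times\{0,\dots,\lceil J\rceil\}$ such that, for every error function in $\mathcal F_{\rm aff}(B)$,*
$$\sum_{x,k}\pi(x,k)\,e^{-k}\,\mathbf 1\Big\{c(x)\le e^k\min_Uc\Big\}\ \ge\ \frac1{9GJ^2}.$$

### 4.2 Selecting Models

The *selector* has $M$ lanes of rate $1/2$. It uses only the initial observations and its own finished runs. Let $b_i(t)$ be the best performance it has seen in $\mathcal L_i$. Its acquisition function is that of Yu et al.,
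$$\mathbf{EI}_t(x)=\sum_{i:\,x\in\mathcal L_i}\mathbb E_t\,(z(x)-b_i(t))^+,$$
where $\mathbb E_t$ refers to its Gaussian posterior.

A model is *admitted* once it is certified and the clock has reached $\tilde c(x)$. The second condition keeps slow models from blocking the lanes early on.

> **Algorithm 1: MM-GP-EI with probing**
>
> *Prober of user $i$.* While the set $U$ of uncertified models in $\mathcal L_i^\circ$ is nonempty, perform the following phase.
> 1. Take $\pi$ from Lemma 1 and set $\lambda=e^{-2B}\min_U\hat c$.
> 2. Put each pair $(x,k)$ in a batch independently, with probability $\min\{1,18GJ^2\pi(x,k)e^{-k}\}$.
> 3. For each pair in the batch, probe $x$ with timeout $e^k\lambda$.
> 4. If some probe finished, end the phase. Otherwise double $\lambda$ and return to step 2.
>
> *Selector.* Whenever a lane is free, consider the admitted models that the selector has not yet started. If there are any, start one that maximizes $\mathbf{EI}_t(x)/\tilde c(x)$ and let it finish.

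For the other two classes only the prober changes (Section E).

## 5 Main Result

### 5.1 Timeout Complexity

Formula (1) expresses a trade-off. On our hard instance, a timeout of $e^{B(1-s)}$ times the shortest runtime succeeds with probability at most of order $(1-s^2)^{r/2}$. Thus $G$ bounds the service spent per success.

The best choice $s=\rho$ makes $m_*:=(1-\rho^2)^{-r/2}\ge1$ attempts of length $e^u$, so $G=m_*e^u$. A single attempt cannot be accelerated by adding devices. With $m$ devices per user, the relevant quantity is therefore
$$\Gamma:=\min_{0\le s<1}e^{B(1-s)}\max\Big\{1,\frac{(1-s^2)^{-r/2}}m\Big\}
=\begin{cases}G/m,&m\le m_*,\\ \exp\!\big(B-B\sqrt{1-m^{-2/r}}\big),&m>m_*.\end{cases}\tag{3}$$
Section A proves the elementary facts about $G$ and $\Gamma$ used in this section.

### 5.2 Main Theorems

Write $\mu_S$ and $\sigma_S$ for the posterior mean and standard deviation given the models in $S$.

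**Assumption 1.** *For all $x\in\mathcal L$ and $S\subseteq\mathcal L$, we have $\sigma_\varnothing(x)\le1$ and $|z(x)-\mu_S(x)|\le R\,\sigma_S(x)$.*

This is the assumption of Yu et al., made independent of the scheduler. Our upper bounds use it only for $S=\varnothing$ and for the sets that the selector observes.

Their score $\mathbf{MIU}_j(K)$ is the largest value of $\sigma_S(x)$ with $|S|=j-1$. For Algorithm 1 we put $\mathbf{MIU}(T,K)=\sum_{j=2}^{n_T}\mathbf{MIU}_j(K)$, where $n_T$ counts the selector's runs started by time $T$.

Call an instance **benign** if it satisfies Assumption 1 with $R=2$ and $\sum_{j=2}^{|\mathcal L|}\mathbf{MIU}_j(K)\le2$. The symbol $\lesssim$ hides constants that depend only on its subscripts.

**Theorem 2 (lower bound).** *Let $r,N,M\ge1$ and $B>0$. There are candidate sets, features, estimates and a prior with the following property. For every scheduler, some choice of $z$ and $f_1,\dots,f_N\in\mathcal F_{\rm aff}(B)$ gives a benign instance on which, for all $T\ge\Gamma/96$,*
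$$\mathbb E\,\mathbf{Regret}_T\ \ge\ \frac{\Gamma N\bar c}{768}\ \ge\ \frac G{768}\,\frac{N^2}M\,\bar c .$$
*A scheduler that knows the runtimes has regret at most $N\lceil N/M\rceil\bar c$ on all these instances.*

**Theorem 3 (upper bound).** *Under Assumption 1, with errors in $\mathcal F_{\rm aff}(B)$, Algorithm 1 satisfies*
$$\mathbb E\,\mathbf{Regret}_T\ \lesssim_R\ \big(\mathbb E\,\mathbf{MIU}(T,K)+M\big)\frac{N^2}M\bar c+PN\bar c\tag{4}$$
*with $P=r^3G/m+re^u$. In particular, if $M\le m_*N$, then*
$$\mathbb E\,\mathbf{Regret}_T\ \lesssim_R\ \big(\mathbb E\,\mathbf{MIU}(T,K)+M+r^3G\big)\frac{N^2}M\bar c .$$

**Theorem 4 (smooth errors).** *Fix $r$ and $\kappa$. Let $B\ge1$, let $N,M$ be arbitrary, and let $\mathcal F$ be any of the three classes. The following hold with constants depending only on $r$ and $\kappa$.*

1. *Every scheduler has $\mathbb E\,\mathbf{Regret}_T=\Omega\big((1+B^{r/2}/m)N\bar c\big)$ on some benign instance, for all large $T$.*
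2. *Under Assumption 1, some scheduler satisfies (4) with $P=O\big((1+B^{r/2}/m)\log(2B)\big)$. For $\mathcal F_{\rm aff}(B)$ the logarithm can be dropped.*

The proofs are in the Supplemental Materials. We draw three conclusions.

- **(the price is additive)** The first term of (4) is the bound of Yu et al. To it one must add $\Omega(G)\frac{N^2}M\bar c$. For $M\le m_*N$, which includes all $M\le N$, adding $O_R(r^3G)\frac{N^2}M\bar c$ is enough.
- **(where linear speedup ends)** Up to $m_*$ devices per user, both bounds on the new term scale as $1/M$. For $m>m_*$, the lower bound $\Gamma$ exceeds the extrapolation $G/m$ by a factor of at least $\exp(\frac r2(s_m-\rho)^2)$, where $s_m=\sqrt{1-m^{-2/r}}$. This is exponential in $r$ when $B/r$ is fixed and $m=m_*^{1+\epsilon}$ for fixed $\epsilon>0$.
- **(learnability does not set the price)** An affine error is determined by $r+1$ finished runs, while $\mathcal F_{\rm sm}(B)$ is infinite dimensional. Both cost $B^{r/2}$, up to a logarithm.

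**Discussion: Special Cases.**

- **($B\ge r^2$)** $G$ is within a factor $1.2$ of $(eB/r)^{r/2}$.
- **($B=r$)** $G=(1.86\ldots)^r$ and $m_*=(1.27\ldots)^r$. Hence no bound polynomial in $r$, $B$ and $\mathbf{MIU}$ is possible.
- **($r\ge B^2$)** $e^{B-1/2}\le G\le e^B$. Moreover $\Gamma\ge e^{B-\sqrt2}$ for every $m\le e^{r/B^2}$, so even that many devices per user leave regret $\Omega(e^BN\bar c)$.

## 6 Conclusion

A guarantee in terms of the best models' runtimes survives estimation error only at the price of the timeout complexity. In fixed dimension we have determined this price for all $N$ and $M$, up to a constant for affine errors and a logarithm for smooth ones. In growing dimension two gaps remain: the factor $r^3$, and the range $m>m_*$, where our upper bound does not match $\Gamma$.

# Supplemental Materials

## A Formulas for the Timeout Complexity

Let $\psi(s)=B(1-s)-\frac r2\ln(1-s^2)$, so that $G=\min e^{\psi}$. We have $\psi'(s)=-B+rs/(1-s^2)$ and $\psi''\ge r$. Hence the minimizer $\rho\in(0,1)$ is unique, and
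$$B=\frac{r\rho}{1-\rho^2},\qquad u=\frac{r\rho}{1+\rho}\le\frac r2.\tag{5}$$

Always $\Gamma\ge\max\{1,G/m\}$, and $s=\rho$ gives $\Gamma=G/m$ when $m\le m_*$. If $m>m_*$, then $s_m>\rho$. The function minimized in (3) then decreases on $[0,s_m]$ and equals the increasing function $e^\psi/m$ on $[s_m,1)$. This proves (3). It also gives $\ln(m\Gamma/G)=\psi(s_m)-\psi(\rho)\ge\frac r2(s_m-\rho)^2$.

The inequality $1-s^2\le2(1-s)$ gives $G\ge(eB/r)^{r/2}$ for all $B$. If $B\ge r^2$, the choice $s=1-r/(2B)$ exceeds this by the factor $(1-\frac r{4B})^{-r/2}\le1.2$.

The inequality $-\ln(1-s^2)\ge s^2$ gives $G\ge e^{B-B^2/(2r)}$, and $s=0$ gives $G\le e^B$. If $r\ge B^2$ and $m\le e^{r/B^2}$, the same inequality with $v=Bs$ gives
$$\ln\Gamma\ge\min_{v\ge0}\big[B-v+(v^2/2-1)^+\big]=B-\sqrt2.$$

## B Proof of Lemma 1

We first show that two independent samples from any distribution on the ball are close reasonably often.

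**Lemma 5.** *Let $y,y'$ be independent samples from a finitely supported distribution on $\mathbb B$, and let $\Delta=\frac B2\|y-y'\|^2$. Then some $v\in[0,J]$ satisfies $e^{-v}\Pr(\Delta\le v)\ge2/(3GJ^2)$.*

*Proof.* Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^r$, with $h_0=1$. Mehler's formula states that, for $|s|<1$,
$$\sum_\alpha s^{|\alpha|}h_\alpha(a)h_\alpha(b)=(1-s^2)^{-r/2}\exp\frac{2s\langle a,b\rangle-s^2(\|a\|^2+\|b\|^2)}{2(1-s^2)}.$$
Denote this positive quantity, at $a=\sqrt r\,y$ and $b=\sqrt r\,y'$, by $\mathcal M_s$. Then $\mathbb E\mathcal M_s=\sum_\alpha s^{|\alpha|}(\mathbb Eh_\alpha(\sqrt r\,y))^2$ is a power series with nonnegative coefficients and constant term $1$. Therefore
$$\mathbb E\,\mathcal M_\rho\ge1,\qquad\mathbb E\,\partial_s\mathcal M_s\big|_{s=\rho}\ge0.\tag{6}$$

Put $n=(\|y\|^2+\|y'\|^2)/2\le1$. Since $\langle y,y'\rangle=n-\Delta/B$,
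$$\ln\mathcal M_s=-\frac r2\ln(1-s^2)+\frac{rs}{1+s}\,n-\frac{rs}{1-s^2}\,\frac\Delta B .$$
By (5), this gives $\mathcal M_\rho\le Ge^{-\Delta}$. Differentiating and using $n\le1$,
$$\partial_s\ln\mathcal M_s\le\frac{rs}{1-s^2}+\frac r{(1+s)^2}-\frac{r(1+s^2)}{(1-s^2)^2}\frac\Delta B=\frac{r(1+s^2)}{(1-s^2)^2}\Big(1-s-\frac\Delta B\Big).$$
The second part of (6) now implies $\mathbb E[\mathcal M_\rho(u-\Delta)]\ge0$. Adding the first part,
$$1\le\mathbb E[\mathcal M_\rho(J-\Delta)]\le G\,\mathbb E\big[e^{-\Delta}(J-\Delta)^+\big]=G\int_0^J(1+J-v)\,e^{-v}\Pr(\Delta\le v)\,dv.$$
The weight $1+J-v$ has integral $J+J^2/2\le3J^2/2$, which proves the claim. ∎

*Proof of Lemma 1.* Ratios of runtimes do not depend on $\theta_0$. For a slope $\theta$, let $x_\theta$ be a fastest model in $U$, and let $D(\theta,x)=\ln(c(x)/c(x_\theta))\ge0$, with runtimes computed under $\theta$. Define
$$y_\theta=\tfrac12\big(\phi(x_\theta)-\theta/B\big)\in\mathbb B.$$
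Given two slopes, put $a=\phi(x_\theta)-\phi(x_{\theta'})$ and $b=(\theta'-\theta)/B$. The estimates $\hat c$ cancel in the following sum:
$$D(\theta,x_{\theta'})+D(\theta',x_\theta)=B\langle a,b\rangle\le\tfrac B4\|a+b\|^2=B\|y_\theta-y_{\theta'}\|^2.\tag{7}$$

Consider the zero-sum game with rows $(x,k)$, columns $\theta$ and payoff $e^{-k}\mathbf 1\{D(\theta,x)\le k\}$. It has finitely many distinct columns. By the minimax theorem, it suffices to find a good response to each finitely supported distribution of $\theta$.

Draw $\theta'$ independently from that distribution, and let $\Delta=\frac B2\|y_\theta-y_{\theta'}\|^2$. Take $v$ from Lemma 5 and play $(x_{\theta'},k)$ with $k=\lceil v\rceil$. When $\Delta\le v$, one of the two terms on the left of (7) is at most $v$. These terms have the same distribution, so the expected payoff is at least
$$e^{-v-1}\cdot\tfrac12\Pr(\Delta\le v)\ge\frac1{3eGJ^2}\ge\frac1{9GJ^2}.\qquad∎$$

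## C Proof of Theorem 2

There are two steps.

- Lemma 6 turns a hard distribution of runtimes into a benign instance with large regret.
- We then construct such a distribution inside the affine class.

**Lemma 6.** *Let $X$ be a finite set and let $c:X\to[1,\infty)$ be a random function with $\min_Xc\le2$. Suppose that $t>0$ satisfies*
$$\Pr(c(x)\le\ell)\le\frac\ell{16mt}\qquad\text{for all }x\in X,\ 0<\ell\le t.\tag{8}$$
*Then there is a family of benign instances, with common candidate sets and prior, in which each $\mathcal L_i^\circ$ is a copy of $X$ carrying a realization of $c$, and for which the following hold.*

1. *Every scheduler has $\mathbb E\,\mathbf{Regret}_T\ge tN\bar c/8$ for all $T\ge t$ on some member.*
2. *With known runtimes, regret at most $N\lceil N/M\rceil\bar c$ is achievable on every member.*

*Proof.* **Construction.** Each user has a private copy of $X$ with an independent copy of $c$. All users also share one model $x_0$ with runtime $1$. Let $\varepsilon=1/(2|\mathcal L|)$. Under the prior,
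$$z(x_0)=\tfrac12+\varepsilon\xi_{x_0},\qquad z(x)=\sqrt{1-\varepsilon^2}\,\xi+\varepsilon\xi_x\quad(x\text{ private}),$$
where $\xi$ and all $\xi_x$ are independent standard normals. Thus $K$ is positive definite, and $x_0$ is every user's initial model.

The actual performances are $z(x_0)=\frac12$, $z=1$ at one fastest private model of each user (chosen by a fixed rule), and $z=1-\varepsilon$ elsewhere. Hence $1\le\bar c\le2$.

With known runtimes, all optimal models can be finished by time $2\lceil N/M\rceil$, and every gap is at most $\frac12$. This proves part 2.

**The instances are benign.** Assumption 1 is trivial for $x_0$ and for $x\in S$, so let $x\notin S$ be private. If $S$ contains no private model, then $\mu_S(x)=0$ and $\sigma_S(x)=1\ge|z(x)|$. If $S$ contains $n\ge1$ private models with average performance $\bar z$, then
$$\mu_S(x)=\frac{n(1-\varepsilon^2)}{n(1-\varepsilon^2)+\varepsilon^2}\,\bar z\in[1-2\varepsilon,1],\qquad\varepsilon\le\sigma_S(x)\le\sqrt2\,\varepsilon .$$
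So Assumption 1 holds with $R=2$. Any set of two or more models contains a private one. Hence $\sum_{j\ge2}\mathbf{MIU}_j(K)\le1+\sqrt2\,\varepsilon|\mathcal L|\le2$.

**Regret.** Let $W=4mt$. Call a user *heavy* if its private runs receive total service more than $W$ by time $t$. At most $Mt/W=N/4$ users are heavy.

Fix a user $i$. Condition on the scheduler's randomness and on the other users' runtimes, which determine their performances. Simulate the scheduler while pretending that no private run of user $i$ ever finishes, letting it idle if this history becomes impossible. Stop at time $t$, or earlier if these runs have received total service $W$.

The simulation gives runs of models $x_1,x_2,\dots$ of user $i$, with services $\ell_j\le t$ and $\sum_j\ell_j\le W$. None of these depends on the runtimes of user $i$.

The real execution agrees with the simulation until the first private run of user $i$ finishes. If this happens by time $t$ and the user is not heavy, then $c(x_j)\le\ell_j$ for some $j$. By (8), that event has probability at most $W/(16mt)=\frac14$.

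In expectation, therefore, at least $N/2$ users have no finished private run by time $t$. Each of them has gap $\frac12$ throughout $[0,t]$. So some realization has expected regret at least $Nt/4\ge tN\bar c/8$ at time $t$. Regret is nondecreasing in $T$, which gives part 1. ∎

*Proof of Theorem 2.* Let $\eta=1/(2r)$, and let $y$ be uniform on the shell $\{1-\eta\le\|y\|^2\le1\}$. The shell occupies a fraction $1-(1-\eta)^{r/2}\ge1-e^{-1/4}$ of $\mathbb B$.

Let $X$ be a finite subset of the shell that comes within distance $\sqrt{2\ln2/B}$ of each of its points. Put $\phi(x)=x$ and
$$\hat c(x)=e^{B\|x\|^2/2},\qquad c(x)=e^{B\|x-y\|^2/2}.$$
The error function has $\theta_0=B\|y\|^2/2$ and $\theta=-By$, so it lies in $\mathcal F_{\rm aff}(B)$. Also $c\ge1$ and $\min_Xc\le2$.

Fix $x\in X$ and $s\in[0,1]$. If $c(x)\le e^{B(1-s)}$, then $\|x-y\|^2\le2(1-s)$, and so
$$\begin{aligned}\|y-sx\|^2&=s\|y-x\|^2+(1-s)\|y\|^2-s(1-s)\|x\|^2\\&\le(1-s)(1+s+s\eta)\le(1-s^2)(1+\eta/2).\end{aligned}$$
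Comparing volumes,
$$\Pr\big(c(x)\le e^{B(1-s)}\big)\le\frac{e^{1/8}}{1-e^{-1/4}}(1-s^2)^{r/2}\le6(1-s^2)^{r/2}.\tag{9}$$

We verify (8) for $t=\Gamma/96$. Its right side is then $6\ell/(m\Gamma)$, and we have $\ell<\Gamma$.

- If $\ell\le1$, the probability is zero.
- If $\ell=e^{B(1-s)}$ with $s\in[0,1)$, the definition of $\Gamma$ and $\ell<\Gamma$ force $\Gamma\le\ell(1-s^2)^{-r/2}/m$. Now (9) gives (8).
- If $\ell>e^B$, then $\Gamma>e^B$. Taking $s=0$ in (3) forces $\Gamma\le e^B/m<\ell/m$, so the right side of (8) exceeds $1$.

Lemma 6 completes the proof. ∎

**Remark 1.** Suppose that $N=1$ and that each run occupies a device until it finishes. At most $M$ private runs start before one finishes. Apply (9) with $1-s=\frac12(12M)^{-2/r}$ and take a union bound. With probability at least $\frac12$, none of them finishes by time $\exp(\frac B2(12M)^{-2/r})$. For fixed $r$ and $M$, the regret is therefore exponential in $B$.

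## D Proof of Theorem 3

There are again two steps.

- Lemma 7 bounds the regret in terms of certification times.
- Lemma 1 then bounds the certification times.

We use the following inequality (Bull, 2011, Lemma 8; in this form, Yu et al., 2018, Lemma 3). If $|z(x)-\mu_t(x)|\le R\sigma_t(x)$, and $I=(z(x)-b_i(t))^+$ is the actual improvement, then
$$I/\beta\le\mathbb E_t(z(x)-b_i(t))^+\le I+(R+1)\sigma_t(x).\tag{10}$$
Here $\beta=\mathbb E(\xi+R)^+/\mathbb E(\xi-R)^+$ for a standard normal $\xi$, and $\mu_t,\sigma_t$ describe the selector's posterior.

**Lemma 7.** *Suppose Assumption 1 holds and the probers certify each model $x\in\bigcup_i\mathcal L_i^\circ$ in expected time at most $Pc(x)$, where $P\ge1$. Then (4) holds.*

*Proof.* Let $\gamma=e^4$ and $g_i(t)=z(x_i^*)-b_i(t)$. This function is nonincreasing and bounds the gap of user $i$. The initial model has the largest prior mean in $\mathcal L_i$, so $g_i(0)\le2R$.

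Let $t_x$ be the time at which the selector starts $x$, and put $E=\sum_{x:\,t_x\le T}\mathbf{EI}_{t_x}(x)$.

We first bound $E$. Along one lane, the actual improvements for user $i$ telescope to at most $g_i(0)\le2R$. The first $M$ runs have $\sigma_{t_x}(x)\le1$. When the $j$-th run starts, for $j>M$, at least $j-M$ runs have finished, so $\sigma_{t_x}(x)\le\mathbf{MIU}_{j-M+1}(K)$. Thus (10) gives
$$E\le2RNM+(R+1)N\big(M+\mathbf{MIU}(T,K)\big).\tag{11}$$

Now fix a user $i$ with $x_i^*\in\mathcal L_i^\circ$; all other users have zero regret. Let $a_i$ be the admission time of $x_i^*$. By (2), $\mathbb Ea_i\le(P+\gamma)c(x_i^*)$.

A model started by the selector before $a_i$ has $\tilde c\le a_i$, so it finishes before $(1+2\gamma)a_i$. Consider a time $t$ with
$$(1+2\gamma)a_i\le t<\min\{t_{x_i^*},T\}.$$
Every lane is then running a model $x$ that was chosen while $x_i^*$ was available. The selection rule, (2) and (10) give
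$$g_i(t)\le g_i(t_x)\le\beta\,\mathbf{EI}_{t_x}(x_i^*)\le\beta\gamma^2c(x_i^*)\,\frac{\mathbf{EI}_{t_x}(x)}{c(x)}.$$
Each $x$ occupies its lane for time $2c(x)$. Averaging over the lanes, the integral of $g_i$ over these times is at most $2\beta\gamma^2c(x_i^*)E/M$.

The remaining times in $[0,T]$ with $g_i>0$ have total length at most $(1+2\gamma)a_i+2c(x_i^*)$, and there $g_i\le2R$. Summing over $i$, using (11) and taking expectations gives (4). ∎

*Proof of Theorem 3.* A prober assigns the probes of a batch to its lanes as they become free. If the timeouts have sum $W$ and maximum $\ell$, the batch takes time at most
$$\frac{2\lceil m\rceil}m\Big(\frac W{\lceil m\rceil}+\ell\Big)\le\frac{2(W+\ell)}m+2\ell.\tag{12}$$
At level $\lambda$ we have $\mathbb EW\le18GJ^2\lambda$ and $\ell\le e^{u+2}\lambda$. Since $e^u\le G$, the expected duration of the batch is $O(Q\lambda)$, where $Q=J^2G/m+e^u$.

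If $\lambda\ge\min_Uc$, every pair with $c(x)\le e^k\min_Uc$ gives a probe that finishes. By Lemma 1, either one of these pairs is included with certainty, or their inclusion probabilities sum to at least $2$. So the batch fails with probability at most $e^{-2}$.

The first level is at most $\min_Uc$, levels double, and $2e^{-2}<1$. Summing two geometric series shows that a phase has expected length $O(Q\min_Uc)$, conditionally on the past.

A model has width zero if $(1,\phi(x))$ lies in the span of the corresponding vectors of finished probes. Each phase therefore enlarges this span, and there are at most $r+1$ phases. Every phase that begins before $x$ is certified has $\min_Uc\le c(x)$. Hence $x$ is certified in expected time $O(rQ)\,c(x)$.

By (5), $J\le r/2+1$, so Lemma 7 gives (4). Finally, $m\le m_*$ implies $e^u\le G/m$, which gives the second bound. ∎

## E Proof of Theorem 4

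### Lower bounds

Theorem 2 covers $\mathcal F_{\rm aff}(B)\subseteq\mathcal F_{\rm sm}(B)$, because $\Gamma\ge\max\{1,(eB/r)^{r/2}/m\}$.

For the kernel class, let $\Lambda$ be the spectral measure of $\kappa$. It has a positive density. So there is $a>0$ such that, for $\|v\|\le2$,
$$1-\kappa(v)=\int(1-\cos\langle\omega,v\rangle)\,d\Lambda\ge\frac13\int_{\|\omega\|\le1/2}\langle\omega,v\rangle^2d\Lambda\ge a\|v\|^2.$$

Take $y$ uniform on $\mathbb B$, $\phi(x)=x$, $\hat c\equiv e^B$ and $f=-B\kappa(\cdot-y)$, which has norm $B$. Then
$$c(x)=e^{B(1-\kappa(x-y))}\ge e^{aB\|x-y\|^2}.$$
A sufficiently fine finite set $X\subset\mathbb B$ ensures $\min_Xc\le2$. For $\ell\ge1$,
$$\Pr(c(x)\le\ell)\le\Big(\frac{\ln\ell}{aB}\Big)^{r/2}\le C\ell B^{-r/2},$$
with $C=C(r,\kappa)$. For $\ell<1$ the probability is zero. Thus (8) holds with $t=\max\{\frac12,B^{r/2}/(16Cm)\}$, and Lemma 6 applies.

### Upper bounds

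The affine case follows from Theorem 3, since $u\le r/2$ and $G\lesssim_rB^{r/2}$ for $B\ge1$ by Section A.

A member of $\mathcal F_\kappa(B)$ has the form $\int e^{i\langle\omega,\cdot\rangle}q(\omega)\,d\Lambda$ with $\|q\|_{L^2(\Lambda)}\le B$. For our kernels, $\Lambda$ has a finite fourth moment. By Cauchy–Schwarz, all derivatives of order at most two are $O(B)$, so $\mathcal F_\kappa(B)\subseteq\mathcal F_{\rm sm}(O(B))$.

It remains to treat $\mathcal F_{\rm sm}(B)$. We begin with a local version of Lemma 1. Write $c_f$ for the runtimes under the error function $f$.

**Lemma 8.** *Let $U$ be a nonempty finite set of models with $\operatorname{diam}\phi(U)\le H$, and let $w\ge\max\{1,BH^2\}$. Suppose that any two members of a nonempty family $\mathcal G\subseteq\mathcal F_{\rm sm}(B)$ differ by at most $w$ on $\phi(U)$. Then there is $V\subseteq U$ with $|V|\lesssim_rw^{r/2}$ such that $\min_Vc_f\le e\min_Uc_f$ for all $f\in\mathcal G$.*

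*Proof.* Let $d\le r$ be the affine dimension of $\phi(U)$. Choose $p_0,\dots,p_d\in\phi(U)$ spanning a simplex of largest volume, and let $A$ have columns $p_j-p_0$. Then $\|A\|\le\sqrt rH$. By Cramer's rule, each point of $\phi(U)$ equals $p_0+A\zeta$ for some $\zeta\in[-1,1]^d$.

Fix $g\in\mathcal G$ and put $h_f=f-g$. Its first-order Taylor remainder between points $p$ and $p'$ is at most $B\|p-p'\|^2$. For $f\in\mathcal G$, let $x_f$ be a fastest model in $U$, and define
$$p_f=\phi(x_f)=p_0+A\zeta_f,\qquad q_f=A^\top\nabla h_f(p_f)/w,\qquad y_f=(2r+1)\zeta_f-q_f .$$
Expanding $h_f(p_j)$ and $h_f(p_0)$ around $p_f$ shows that $\|q_f\|_\infty\le(2w+2BH^2)/w\le4$. Hence $\|y_f\|_\infty\le2r+5$.

For $f,f'\in\mathcal G$, put $a=\zeta_f-\zeta_{f'}$ and $b=y_f-y_{f'}$. Then
$$\begin{aligned}\ln\frac{c_f(x_{f'})}{c_f(x_f)}+\ln\frac{c_{f'}(x_f)}{c_{f'}(x_{f'})}&=h_f(p_{f'})-h_f(p_f)+h_{f'}(p_f)-h_{f'}(p_{f'})\\&\le-w\langle q_f-q_{f'},a\rangle+2rw\|a\|^2\\&=w\big(\langle b,a\rangle-\|a\|^2\big)\le w\|b\|^2/4 .\end{aligned}$$
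Both logarithms are nonnegative, so each is at most $1$ when $\|b\|\le2/\sqrt w$.

Partition $[-2r-5,2r+5]^d$ into $O_r(w^{r/2})$ cells of diameter at most $2/\sqrt w$. For each cell that contains some $y_{f'}$, put one corresponding model $x_{f'}$ in $V$. ∎

**The prober.** It performs *sweeps* at doubling levels $\lambda$, starting from $e^{-2B}\min_{\mathcal L_i^\circ}\hat c$. Put $H_j=2^{1-j}\sqrt r$ and $w_j=64BH_j^2$.

A sweep starts with the active set $\mathcal A=\mathcal L_i^\circ$ and runs stages $j=0,1,\dots$ for as long as $w_j>4$. Stage $j$ partitions $[-1,1]^r$ into $2^{jr}$ cubes of diameter $H_j$. For each cube $C$, it maintains
$$U_C=\{x\in\mathcal A:\ \phi(x)\in C,\ \operatorname{width}(x)>w_j/4\}.$$
It repeats the following round until every $U_C$ is empty.

1. Apply Lemma 8 to each nonempty $U_C$, with $w=w_j$ and the consistent functions, to obtain a set $V_C$.
2. Probe all the sets $V_C$ in one batch with timeout $e\lambda$.
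3. For each cube in which no probe finished, delete $U_C$ from $\mathcal A$. Then update the widths and the sets $U_C$.

**Correctness.** During stage $j$, all active models have width at most $w_j$. For $j=0$ this holds because $w_0\ge4B$. It passes to the next stage because widths never increase and $w_{j+1}=w_j/4$. Hence Lemma 8 applies, and it shows that only models with $c(x)>\lambda$ are deleted. At the end of the sweep, every model with $c(x)\le\lambda$ is therefore certified.

**Number of rounds.** Fix a stage and a cube $C$, write $w=w_j$, and let $f$ be the true error function. A round with no finished probe in $C$ empties $U_C$ for the rest of the stage.

Suppose that probes $x_1,\dots,x_n$ finish in $C$ in successive rounds. At the start of round $l$, the width of $x_l$ exceeds $w/4$. So some function $g_l$, consistent at that moment, differs from $f$ by more than $w/8$ at $\phi(x_l)$. Every later $g_{l'}$ agrees with $f$ there.

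Use the supremum norm over the features in $C$ of the models active at the start of the stage. The functions $g_l-f$ have norm at most $w$ and are pairwise more than $w/8$ apart. By Taylor's theorem, each is within $BH_j^2=w/64$ of an affine function. These affine functions have norm at most $65w/64$ and are pairwise more than $6w/64$ apart, in a normed space of dimension at most $r+1$.

Comparing volumes gives $n\le(1+130/6)^{r+1}\le23^{r+1}$. So each stage has $O_r(1)$ rounds.

**Duration.** A round contains $O_r(2^{jr}w_j^{r/2})=O_r(B^{r/2})$ probes, and there are $O_r(\log(2B))$ stages. By (12), a sweep takes time
$$O_r\big((1+B^{r/2}/m)\log(2B)\big)\,\lambda .$$
Model $x$ is certified by the end of the first sweep with $\lambda\ge c(x)$. The levels up to and including that one sum to at most $4c(x)$. Lemma 7 now gives (4) with the stated $P$. ∎
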